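# One Nonconvex Direction Is Free: Stochastic Weakly Convex Optimization and the Spectrum of the Weak Convexity Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ is $(\rho,Q)$-weakly convex if $f+\frac\rho2\|Q^{1/2}\cdot\|^2$ is convex. We ask how the number of stochastic subgradients needed to find a nearly stationary point depends on the eigenvalues $\rho_1\ge\rho_2\ge\cdots$ of $\rho Q$. The standard bound is of order $\rho_1\epsilon^{-4}$, which is optimal for $Q=I$. We give a method whose cost has leading term $\sqrt{\rho_2\rho_3}\,\epsilon^{-4}$, with $\rho_1$ appearing only in logarithms. In any dimension, it needs $\tilde O(\epsilon^{-2})$ samples when $Q$ has rank one, as for convex problems, and $\tilde O(\epsilon^{-3})$ when $Q$ has rank two. A second direction is not free: rank two requires $\Omega(\epsilon^{-9/4})$ samples. The method is optimal up to logarithms for rank one, and whenever $\rho_2,\rho_3,\ldots$ decay at most geometrically.

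***Keywords—*** Weakly convex, subgradient, Moreau envelope, oracle complexity, low rank.

## 1 Introduction

The proximal stochastic subgradient method finds an $\epsilon$-nearly stationary point of a $\rho$-weakly convex problem with $O(\rho L^2\Delta\epsilon^{-4})$ samples [2]. Here $L^2$ bounds the second moment of the subgradients and $\Delta$ bounds the initial gap. This order cannot be improved [3], even with exact subgradients [4]. For convex problems, $\tilde O(\epsilon^{-2})$ samples suffice [5, 6].

To analyze their adaptive methods Fema and Zema, Nazari, Tarzanagh and Michailidis [1] replaced the scalar modulus by a matrix $\rho Q$, with $Q$ given to the algorithm. Their rates, like the later ones in [7], still correspond to $\epsilon^{-4}$ samples. A matrix, however, records how many directions are nonconvex, and by how much. This raises the question studied here: *which eigenvalues of $Q$ must an algorithm pay for?*

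Uneven spectra arise in simple models. The robust regression loss $\mathbb E|\langle a,y\rangle+\phi(s,b)-c|$, with $y$ a vector and $\phi$ smooth in a scalar parameter $s$, admits a matrix of rank one. For robust phase retrieval, the test problem of [1], one can take $\rho Q=2\mathbb E[aa^\top]$. If $a$ is uniform on $\{0,1\}^d$, then $\rho_1=(d+1)/2$ while $\rho_2=1/2$.

The closest earlier work concerns smooth functions of few variables with exact oracles. One variable needs logarithmically many queries [8], and two variables can be handled by trapping the gradient flow [9, 10]. The cost of these traps is exponential in the total dimension. Recent papers show that gradient descent is already optimal in a fixed dimension [11, 12]. In our setting the dimension is arbitrary, the function is nonsmooth, and the oracle is noisy.

| Spectrum of $\rho Q$ | Earlier upper bound | Upper bound here | Lower bound |
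|---|---|---|---|
| rank one | $\epsilon^{-4}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ (classical) |
| rank two | $\epsilon^{-4}$ | $\epsilon^{-3}$ | $\epsilon^{-9/4}$ (here) |
| any $\rho_1$, then at most geometric decay | $\rho_1\epsilon^{-4}$ | $\rho_2\epsilon^{-4}$ | $\rho_2\epsilon^{-4}$ (here) |

*Table 1: Number of stochastic subgradients as $\epsilon\to0$, up to logarithms.*

**Contributions.** Let $N_i=1+\rho_i\Delta/\epsilon^2$.

(i) *A first-order trapping method.* It finds a nearly stationary point of a composite problem with $\tilde O(L^2\epsilon^{-2}\sqrt{N_2N_3})$ samples (Theorem 5).

(ii) *A zeroth-order variant.* With two function values per sample, the bound is multiplied by $d$ (Theorem 8).

(iii) *Lower bounds for randomized algorithms.* Two nonconvex directions force a polynomial loss over the convex rate. With $O(\log\log(1/\epsilon))$ directions, $\tilde\Omega(\epsilon^{-4})$ samples are necessary (Theorem 9 and Corollary 12).

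**Outline.** Section 2 collects definitions and two lemmas. Section 3 presents and analyzes the methods. Section 4 proves the lower bounds, and Section 5 lists what remains open. Three technical proofs are in the appendix.

## 2 Mathematical preliminaries and notations

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for the closed ball. Inequalities between vectors are coordinatewise. The letters $c,C$ denote positive absolute constants, which may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors.

### 2.2 Weak convexity, near stationarity and the scaled Moreau envelope

We allow $Q$ to be any positive semidefinite matrix. After a rotation,
$$\rho Q=\operatorname{diag}(\rho_1,\ldots,\rho_d),\qquad \rho_1\ge\cdots\ge\rho_d\ge0,$$
and we set $\rho_i=0$ for $i>d$. The Fréchet subdifferential of a $(\rho,Q)$-weakly convex function is a convex subdifferential shifted by $-\rho Qx$. It therefore obeys the convex sum and maximum rules, and
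$$f(z)\ge f(x)+\langle g,z-x\rangle-\tfrac12\sum_i\rho_i(z_i-x_i)^2\qquad\text{for } g\in\partial f(x).\tag{1}$$

**Definition 1 (near stationarity).** A point $x$ is $(\delta,\epsilon)$-*stationary* for $\psi$ if some $z\in B(x,\delta)$ satisfies $\operatorname{dist}(0,\partial\psi(z))\le\epsilon$.

The measure used in [1] is the gradient of the scaled envelope
$$\psi_{\zeta,P}(x)=\min_y\Big\{\psi(y)+\tfrac1{2\zeta}\|P^{1/2}(x-y)\|^2\Big\}.$$
The next lemma, proved in the appendix, relates the two notions.

**Lemma 2.** *Let $\psi$ be closed, proper and $(\rho,Q)$-weakly convex. If $x$ is $(\delta,\epsilon)$-stationary, then for all $\zeta>0$ and $P\succ0$ with $P\succeq2\zeta\rho Q$,*
$$\|\nabla\psi_{\zeta,P}(x)\|\le 3\lambda_{\max}(P)\,\delta/\zeta+2\epsilon\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}.$$
*Conversely, if $\rho_1>0$ and $\|\nabla\psi_{1/(2\rho_1),I}(x)\|\le\epsilon$, then $x$ is $(\epsilon/(2\rho_1),\epsilon)$-stationary.*

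Our upper bounds depend polylogarithmically on $1/\delta$, and our lower bounds allow $\delta\ge\epsilon/\rho_1$. Both therefore apply to the usual envelope criterion.

### 2.3 Review of trapping

Fix a ball $\mathcal B$. For $x\in\mathcal B\cap\operatorname{dom}\psi$ and $a>0$, let
$$\mathcal S_a(x)=\{z\in\mathcal B:\ \psi(z)+a\|z-x\|\le\psi(x)\}.$$
The triangle inequality gives
$$x'\in\mathcal S_a(x),\quad a'\ge a\quad\Longrightarrow\quad\mathcal S_{a'}(x')\subseteq\mathcal S_a(x).\tag{2}$$
A *trap* is a region containing $x$ whose boundary misses $\mathcal S_a(x)$. Hollender and Zampetakis [10], building on Bubeck and Mikulincer [9], shrink a rectangular trap by testing two parallel cuts on a grid. We borrow their cuts and combine them with one step of the proof of Ekeland's principle [13].

**Lemma 3 (halving).** *Let $\varphi=\psi+a\|\cdot-x\|$ and $\theta>0$. Suppose that $\mathcal S_a(x)\cap\mathcal K\subseteq B(x,r)$ for some set $\mathcal K$, and that $x'\in\mathcal B$ satisfies*
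$$\varphi(x')\le\min\Big\{\varphi(x),\ \inf_{\mathcal K\cap\mathcal B\cap B(x,r)}\varphi+\frac{\theta r}2\Big\}.\tag{3}$$
*Then $x'\in\mathcal S_a(x)$ and $\mathcal S_{a+\theta}(x')\cap\mathcal K\subseteq B(x',r/2)$.*

*Proof.* The first claim restates $\varphi(x')\le\varphi(x)$. Let $z\in\mathcal S_{a+\theta}(x')\cap\mathcal K$. By (2), $z\in B(x,r)$. Hence
$$\varphi(x')-\tfrac{\theta r}2\le\varphi(z)\le\psi(x')-(a+\theta)\|z-x'\|+a\|z-x\|\le\varphi(x')-\theta\|z-x'\|.\qquad\square$$

## 3 Algorithms and convergence analysis

We consider the problem $\min_x\psi(x)=f(x)+h(x)$ under the following assumptions.

**Assumption 1.** The function $h$ is closed, proper and convex. The function $f$ is finite and $(\rho,Q)$-weakly convex on an open convex set containing the closure of $\operatorname{dom}h$. The initial point satisfies $\psi(x_0)-\inf\psi\le\Delta$.

**Assumption 2.** A query at $x\in\operatorname{dom}h$ returns $G(x,\xi)$ for a fresh sample $\xi$, where $\mathbb E\,G(x,\xi)\in\partial f(x)$ and $\mathbb E\|G(x,\xi)\|^2\le L^2$.

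The algorithm knows $h$, $\rho Q$, $L$ and $\Delta$. We count oracle calls only.

### 3.1 First-order trapping method

The method narrows its trap along the first eigenvector, so each wall is a hyperplane of dimension $d-1$. Testing such a wall to a uniformly high accuracy would be too expensive. By Lemma 3, accuracy $\theta r$ suffices at distance $r$ from the current point, and on a nearly convex piece this costs about $L^2/\theta^2$ samples *for every* $r$.

To obtain nearly convex pieces we slice along the second eigenvector, as Vavasis [14] does for indefinite quadratic programs. A trust region controls the remaining directions.

**Lemma 4 (the routine Search).** *Let $\mathcal B$ have radius $R$, let $x\in\mathcal B\cap\operatorname{dom}h$, and let $r\le2R$ and $\theta\le L$. Let $\mathcal K$ be a union of at most two slabs $\{z:l\le z_1\le l+w\}$. Suppose that*
$$\rho_1w^2\le\theta r/18,\qquad\rho_3R\le\theta/144.$$
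*Put $\nu=1+\lfloor\sqrt{72\rho_2r/\theta}\rfloor$. For any $p'\in(0,1/2]$, with probability at least $1-p'$ one can find $x'\in\{x\}\cup(\mathcal K\cap\mathcal B)$ satisfying (3), using $O(\nu L^2\theta^{-2}\log^2(\nu/p'))$ queries.*

*Proof.* Let $\eta=\theta r/12$. Slice $\mathcal K\cap\mathcal B\cap B(x,r)$ into at most $2\nu$ compact convex pieces, each lying in one slab and having width at most $2r/\nu$ in $z_2$. Discard the pieces that miss $\operatorname{dom}h$, and return $x$ if none remains. For two points of one piece, the quadratic term in (1) is at most
$$\tfrac12\rho_1w^2+2\rho_2r^2/\nu^2+2\rho_3r^2\le\eta .$$

Fix a piece. Let $\phi$ equal $h+a\|\cdot-x\|$ on it and $+\infty$ elsewhere. Start at $z^0\in\arg\min\phi$ and iterate
$$z^{t+1}=\operatorname{prox}_{\alpha\phi}(z^t-\alpha g^t),\qquad g^t=G(z^t,\xi_t).$$
If $z^*$ minimizes $\varphi=f+\phi$ on the piece, strong convexity of the proximal subproblem gives
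$$\langle g^t,z^t-z^*\rangle+\phi(z^{t+1})-\phi(z^*)\le\frac{\|z^t-z^*\|^2-\|z^{t+1}-z^*\|^2}{2\alpha}+\frac\alpha2\|g^t\|^2.$$
Sum over $t<n$, use $\phi(z^0)\le\phi(z^n)$ and (1), and take $\alpha=2r/(L\sqrt n)$. We obtain
$$\frac1n\sum_{t<n}\mathbb E\,\varphi(z^t)-\varphi(z^*)\le\eta+\frac{2rL}{\sqrt n}.\tag{4}$$
For $n=\lceil4r^2L^2/\eta^2\rceil=O(L^2/\theta^2)$, the right side is at most $2\eta$. By Markov's inequality, a uniformly chosen iterate is $4\eta$-optimal on the piece with probability at least $1/2$. Generate $\lceil\log_2(2/p')\rceil$ such candidates independently on every piece. With probability at least $1-p'/2$, some candidate is within $4\eta$ of the infimum $\varphi^*$ in (3).

It remains to compare the candidates. If $z$ is a candidate and $\tau$ is uniform on $[0,1]$, then
$$\langle G(x+\tau(z-x),\xi),\,z-x\rangle$$
has mean $f(z)-f(x)$ and second moment at most $L^2r^2$. Take a median of means with $O(L^2\theta^{-2}\log(\nu/p'))$ queries per candidate. With probability at least $1-p'/2$, this estimates every $\varphi(z)-\varphi(x)$ within $\eta$.

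The smallest estimate is then at most $\varphi^*-\varphi(x)+5\eta$. Return its candidate if the estimate is at most $-\eta$, and return $x$ otherwise. In both cases $\varphi(x')\le\min\{\varphi(x),\varphi^*+6\eta\}$. $\square$

Given $\delta,\epsilon>0$, let $J\ge3$ be the least integer with
$$(9/8)^J\ge1152\,J(J+1)\rho_1\Delta/\epsilon^2\qquad\text{and}\qquad 2^J\ge8\Delta/(\epsilon\delta).$$
Then $J=O(\log(1+N_1+\Delta/(\epsilon\delta)))$. With the convention $1/0=\infty$, set
$$\theta=\frac{\epsilon}{2J(J+1)},\qquad R=\min\Big\{\frac{4\Delta}\epsilon,\frac{\theta}{144\rho_3}\Big\}.$$

> **Algorithm 1: First-order trapping method**
>
> Set $x\leftarrow x_0$. Repeat the following epoch at most $\lceil4\Delta/(\epsilon R)\rceil$ times.
>
> 1. Set $x^\circ\leftarrow x$, $\mathcal B\leftarrow B(x,R)$, $a\leftarrow\epsilon/2$ and $[l,u]\leftarrow[x_1-2R,\,x_1+2R]$.
> 2. Do the following $J$ times. Let $l'<u'$ be the points trisecting $[l,u]$, and call Shrink$(\{z:z_1\in\{l',u'\}\})$. If now $x_1\le(l+u)/2$, set $u\leftarrow u'$. Otherwise set $l\leftarrow l'$.
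> 3. Call Shrink$(\{z:l\le z_1\le u\})$.
> 4. If $\|x-x^\circ\|\le R/2$, stop.
>
> **Output** $x$.
>
> **Shrink$(\mathcal K)$:** For $r=2R,R,\ldots,2^{2-J}R$, replace $x$ by the output of Search and increase $a$ by $\theta$.

**Theorem 5 (first-order upper bound).** *Suppose Assumptions 1 and 2 hold, $\epsilon\le L$ and $p\in(0,1/2]$. With probability at least $1-p$, Algorithm 1 returns a $(\delta,\epsilon)$-stationary point $x$ with $\psi(x)\le\psi(x_0)$. The number of queries is*
$$O\Big(\frac{L^2}{\epsilon^2}\sqrt{N_2N_3}\;J^8\log^2\frac{JN_2}{p}\Big).$$

*Proof.* We first check the hypotheses of Lemma 4. The condition on $\rho_3$ holds by the choice of $R$. In step 2 we have $w=0$. In step 3 we have $w=4R(2/3)^J$. The choice of $J$ gives $144\rho_1R\le\theta(9/8)^J$, so
$$\rho_1w^2\le\theta R2^{-J}/9\le\theta r/18.$$
Divide $p$ equally among the possible calls to Search, and assume that all of them succeed.

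At the start of Shrink, $\mathcal S_a(x)\subseteq B(x,2R)$. By Lemma 3, at its end
$$\mathcal S_a(x)\cap\mathcal K\subseteq B(x,2^{1-J}R).\tag{5}$$
By (2), the sets $\mathcal S_a(x)$ decrease throughout an epoch.

We claim that $l<x_1<u$ and that $\mathcal S_a(x)$ misses both hyperplanes $z_1=l$ and $z_1=u$. This holds after step 1, since those hyperplanes miss $\mathcal B$. Shrink preserves it. In step 2, the new wall is at distance at least
$$(u-l)/6\ge(2/3)^JR>2^{1-J}R$$
from $x$, so it misses $\mathcal S_a(x)$ by (5). This proves the claim.

After step 3 we have $a=\epsilon$. Let $z$ minimize $\psi+\epsilon\|\cdot-x\|$ over the compact set $\mathcal B\cap\{l\le z_1\le u\}$. This set contains $x$, so $z\in\mathcal S_\epsilon(x)$. Therefore $l<z_1<u$, and (5) gives $\|z-x\|\le\min\{\delta,R/4\}$.

If the test in step 4 is passed, $z$ also lies in the interior of $\mathcal B$. It is then an unconstrained local minimizer of $\psi+\epsilon\|\cdot-x\|$, and the sum rule gives $\operatorname{dist}(0,\partial\psi(z))\le\epsilon$.

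Every epoch ends with $x\in\mathcal S_{\epsilon/2}(x^\circ)$. Thus $\psi$ never increases, and it drops by more than $\epsilon R/4$ whenever the test fails. The test is therefore passed within the allowed number of epochs.

Finally, $\Delta/(\epsilon R)\le CJ^2N_3$. Each epoch calls Search $J(J+1)$ times, so the sum of $\nu$ over all calls is at most
$$CJ^2\frac{\Delta}{\epsilon R}\Big(1+\sqrt{\frac{\rho_2R}\theta}\Big)=CJ^2\Big(\frac\Delta{\epsilon R}+\sqrt{\frac{\Delta}{\epsilon R}\cdot\frac{\rho_2\Delta}{\epsilon\theta}}\Big)\le CJ^4\sqrt{N_2N_3}.$$
Since $L^2/\theta^2\le CJ^4L^2/\epsilon^2$, Lemma 4 gives the stated count. $\square$

**Corollary 6.** *The number of queries is $\tilde O(L^2/\epsilon^2)$ if $Q$ has rank one, and $\tilde O(L^2/\epsilon^2+L^2\sqrt{\rho_2\Delta}/\epsilon^3)$ if $Q$ has rank two.*

**Remark 7.** For a convex $L$-Lipschitz function on the unit ball, a feasible $(\epsilon/L,\epsilon)$-stationary point is $3\epsilon$-optimal. The classical $\Omega(L^2/\epsilon^2)$ bound [15] thus shows that the rank-one rate is optimal up to logarithms.

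### 3.2 Zeroth-order trapping method

Now let $f=\mathbb E F(\cdot,\xi)$, where each sample can be evaluated at two points.

**Assumption 3.** The function $f$ is $(\rho,Q)$-weakly convex on $\mathbb R^d$, and $F(\cdot,\xi)$ is $L(\xi)$-Lipschitz with $\mathbb E L(\xi)^2\le L_F^2$.

**Theorem 8 (zeroth-order upper bound).** *Under Assumptions 1 and 3, for $\epsilon\le L_F$, the guarantee of Theorem 5 is achieved with $\tilde O(dL_F^2\epsilon^{-2}\sqrt{N_2N_3})$ function values.*

*Proof.* Only Search changes. Let $f_\mu(z)$ be the average of $f$ over $B(z,\mu)$. It is $(\rho,Q)$-weakly convex, and $|f_\mu-f|\le\mu L_F$. For $u$ uniform on the unit sphere, the vector
$$\frac d{2\mu}\big[F(z+\mu u,\xi)-F(z-\mu u,\xi)\big]u$$
has mean $\nabla f_\mu(z)$ and second moment at most $L^2:=CdL_F^2$. This is the moment bound of [16], whose proof uses only Lipschitz continuity, applied conditionally on $\xi$.

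Use this vector as $g^t$, with $\mu=\eta/(4L_F)$. This adds $\eta/2$ to the right side of (4), which we offset by quadrupling $n$. Compare candidates through $F(z,\xi)-F(x,\xi)$, whose second moment is at most $L_F^2r^2$. $\square$

## 4 Lower bounds

**Theorem 9 (lower bounds).** *There are absolute constants $c,C$ with the following property. Let either*

*(a) $\ell=1$, $k=2$ and $\vartheta=1/8$; or*

*(b) $\ell\ge1$, $k=12\ell$ and $\vartheta=1-(3/4)^\ell$.*

*Suppose that $\rho_k\Delta\le L^2$, that $\log N_k\ge C(4/3)^\ell$, and that $d$ is sufficiently large. Suppose a randomized algorithm makes at most $T$ queries and, on every problem satisfying Assumptions 1 and 2, returns an $(\epsilon/\rho_k,\epsilon)$-stationary point with probability at least $1/2$. Then*
$$T\ge c^{\ell}\,\frac{L^2}{\epsilon^2}\,N_k^{\vartheta}.$$

The hard instance hides a descending path in the nonconvex variables. Hidden paths go back to [17, 9], and [12] nests them recursively. Oracles that are informative only rarely appear in [3].

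The difficulty here is that a deep path has steep walls, which noise does not conceal. We use the convex variables to *lock* each part of the path. Its wall becomes steep only after a secret coordinate has been increased.

### 4.1 Construction

Let $(m,\gamma)=(1,1/7)$ in case (a) and $(m,\gamma)=(6,1/3)$ in case (b). Then $k=2m\ell$ and $\vartheta=1-(1+\gamma)^{-\ell}$. Given $D$, set $H_{\ell+1}=D$, and for $i=\ell,\ldots,1$ put
$$H_i=(H_{i+1}/200)^{1/(1+\gamma)},\qquad M_i=\lfloor H_i^\gamma\rfloor,\qquad W_i=\sqrt{M_iH_i}.$$
Let $n_i=M_1\cdots M_i$. We assume that $H_1$ exceeds a large absolute constant. Then every $W_i/H_i$ is small, and
$$200W_i^2\le H_{i+1}\le400W_i^2,\qquad n_\ell\ge400^{-\ell}D/H_1\ge400^{-\ell}D^{\vartheta}.\tag{6}$$

A *maze* consists of an ordered list of functions, called *terms*, and a function $E$, called its *flag*. A maze of level $0$ has no terms and has flag $E\equiv1$. We define a random maze of level $i\ge1$, dropping the index $i$ from $H,M,W$.

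Its variables are $s\in[0,3MH]^{2m}$, split into two blocks of $m$ coordinates, together with the variables $s'$ of level $i-1$. All mazes of one level share their variables.

Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. For $u\in\mathbb R^m$, put
$$A(u)=\prod_l\chi(2-|u_l|/W),\qquad\Omega(u)=\prod_l\chi(1+u_l/W),\qquad\omega(u)=\chi(4u_1/H-1).$$

There are stages $j=0,\ldots,M$, and the two blocks take turns as the *moving* block. Draw $p_0,\ldots,p_{M-1}$ independently and uniformly from $[H,2H]^m$. Let $P_0=0$, and obtain $P_{j+1}$ by adding $p_j$ to the block of $P_j$ that moves at stage $j$.

At stage $j$, write $u$ for the moving block of $s-P_j$ and $v$ for the other block. Define
$$\beta_j=(1-a_j)b_j,\qquad b_j=A(v)\Omega(u),\qquad a_0=0,\qquad a_j=A(u)\quad(j\ge1).$$
The function $\beta_j$ is supported on the thin *plate*
$$\mathcal P_j=\{s:\ \|v\|_\infty\le2W,\ u\ge-W\}.$$

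For each $j<M$, draw an independent maze $\mathcal M_j$ of level $i-1$, with flag $E_j$. The first term of the new maze is the *background* $\sum_l(6MH-s_l)$. Stage by stage, it is followed by:

1. the *plate term* $\beta_j\cdot\big(50H(j+1)+2\sum_lv_l+2\min\{u_1,H/2\}\big)$;
2. if $j<M$, the *inner terms* $\beta_j\,\omega(u)V(s')$, for the terms $V$ of $\mathcal M_j$ in order;
3. if $j<M$, the *exit term* $\beta_j\,\omega(u)E_j(s')\big(H+2\sum_l\min\{u_l,p_{j,l}\}\big)$.

The flag is $E=\beta_M$. Each term $V_\nu$ also has a *slope* $K_\nu$. The slope is $10M$ for a plate term and $10$ for a background or exit term. An inner term inherits its slope from $\mathcal M_j$.

The next two lemmas are proved in the appendix. We write $\nabla V$ for any supergradient of $V$.

**Lemma 10 (regularity).** *On its box, the terms of a level-$i$ maze sum to at most $H_{i+1}$. On the box enlarged by $2$ in every direction, each term $V$ of a level-$\ell$ maze is nonnegative and $CW_\ell$-Lipschitz, and $V-C\|\cdot\|^2$ is concave. Near any point, all but $4\ell$ terms vanish identically.*

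**Lemma 11 (no early stationary points).** *At a point in the box of a level-$i$ maze, let*
$$g=\tau\nabla E+\sum_\nu\lambda_\nu\nabla V_\nu,\qquad\tau\ge0,\quad1-1/K_\nu\le\lambda_\nu\le1.$$
*Suppose that $g_l\le2^{-i-1}$ for every coordinate below its upper limit, and $g_l\ge-2^{-i-1}$ for every positive coordinate. Then $E\ge0.9$ at this point.*

### 4.2 Proof of Theorem 9

**The instance.** Take a maze of level $\ell$, and let $\mathbf s\in\mathbb R^k$ collect its variables. For each term $\nu$, add a block $y^\nu$ in the simplex $\{y\in\mathbb R_+^{d'}:\sum_ly_l=D\}$, and draw an independent uniform index $\iota_\nu\in\{1,\ldots,d'\}$. Let $h$ be the indicator of the product of the box and these simplices, and let
$$f(\mathbf s,y)=-\sum_\nu\min\{K_\nu y^\nu_{\iota_\nu},\,V_\nu(\mathbf s)\}.$$
By Lemma 10, $f+\frac{C_0\ell}2\|\mathbf s\|^2$ is convex for an absolute constant $C_0\ge1$, and $-D\le f\le0$ on $\operatorname{dom}h$.

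Put $\sigma=2^{-\ell-1}$. Suppose that $\psi$ has a subgradient of norm at most $\sigma$ at some point. Up to a normal vector of $\operatorname{dom}h$, this subgradient equals
$$-\sum_\nu\big[\lambda_\nu\nabla V_\nu+(1-\lambda_\nu)K_\nu e^\nu_{\iota_\nu}\big],\qquad\lambda_\nu\in[0,1],$$
where the $e^\nu_l$ are the coordinate vectors of block $\nu$.

If $\lambda_\nu<1$, then $K_\nu y^\nu_{\iota_\nu}\le V_\nu\le D$. Some other coordinate $l$ of $y^\nu$ is then positive. Testing along the feasible direction $e^\nu_{\iota_\nu}-e^\nu_l$ gives $(1-\lambda_\nu)K_\nu\le\sqrt2\sigma\le1$. Lemma 11 now shows that *the level-$\ell$ variable of the point lies in the last plate*.

**The oracle.** If $K_\nu y^\nu_{\iota_\nu}<V_\nu$, let $g_\nu=-K_\nu e^\nu_{\iota_\nu}$. Otherwise let $-g_\nu$ be the supergradient of $V_\nu$ of least norm. Take $\Gamma\ge CW_\ell$, so that $\|g_\nu\|\le\Gamma$ always. For $\xi$ uniform on $[0,1]$, put
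$$G=\sum_{\nu:\ \xi<\|g_\nu\|^2/\Gamma^2}\frac{\Gamma^2}{\|g_\nu\|^2}\,g_\nu.\tag{7}$$
This oracle is unbiased.

Since $V_\nu\ge0$ and $V_\nu-C\|\cdot\|^2$ is concave, we have $\|\nabla V_\nu\|\le V_\nu+C$, and $\nabla V_\nu=0$ wherever $V_\nu=0$. Hence at most $4\ell$ of the $g_\nu$ are nonzero, and $\mathbb E\|G\|^2\le(4\ell\Gamma)^2$. It also follows that
$$g_\nu\ne0\ \Rightarrow\ V_\nu>0,\qquad\qquad y^\nu_{\iota_\nu}\le1\ \Rightarrow\ \|g_\nu\|\le CK_\nu.\tag{8}$$

**A simulated run.** Call the $n_\ell$ terms descended from level-one exit terms *checkpoints*. The simulation keeps a counter $t$, initially $0$. The *revealed* terms are those preceding checkpoint $t+1$, or all terms if $t=n_\ell$. When $t<n_\ell$, that checkpoint determines a current maze and a current stage $j_i$ at every level $i$.

Put $\pi_0=C/\Gamma^2$ and $\pi_i=CM_i^2/\Gamma^2$ for $1\le i\le\ell$. A query is an *$i$-guess* if $\xi<\pi_i$. It is an *$i$-hit* if, in addition, its level-$i$ variable is within $W_i$ of a plate $\mathcal P_j$, with $j>j_i$, of the current level-$i$ maze. Each query is processed as follows.

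- If it is a hit, take the largest such $i$ and move $t$ to the last checkpoint of the current level-$i$ maze.
- Otherwise, if $\xi<\pi_0$ and $t<n_\ell$, increase $t$ by one.
- Then answer with (7) restricted to the terms now revealed.

The algorithm's output is treated as one more $\ell$-guess. Thus an output that is $(W_\ell,\sigma)$-stationary forces $t=n_\ell$.

We compare this run with the true one. Consider an unrevealed term other than the next checkpoint. For some $i$, it either belongs to a later stage of the current level-$i$ maze, or is the exit term immediately following that maze. In both cases it contains a factor $\beta_j$ of that maze with $j>j_i$, and its slope is at most $10M_i$.

By (8), every term appearing in the true answer is therefore revealed by the update, unless some unrevealed term has $y^\nu_{\iota_\nu}>1$. The simulation does not use $\iota_\nu$ while $\nu$ is unrevealed, and at most $D$ coordinates of $y^\nu$ exceed one. The exception thus has probability at most $TD/d'$ per term. For large $d'$, the two runs coincide with probability at least $7/8$.

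**Hits are rare.** Fix a level-$i$ maze $\mathcal M$. Consider the modified simulation that ignores hits on $\mathcal M$. While $\mathcal M$ is current at stage $j_i$, this run has not used the vectors $p_j$ of $\mathcal M$ with $j\ge j_i$.

Fix a guess in this run. Given $P_{j-1}$, a hit on plate $j>j_i$ requires $p_{j-1}$ to lie in a specified cube of side $6W_i$. It also requires the first coordinate of the block that $p_{j-1}$ moves to lie, in $P_{j-1}$, in an interval of length less than $2H_i$ determined by the guess. The latter holds for at most two $j$ of each parity. So the guess is a hit with conditional probability at most
$$q_i=4(6W_i/H_i)^m.$$

Let $X$ and $X^*$ count the $i$-guesses made while $\mathcal M$ is current, in the original and modified simulations respectively. Put $b=\lfloor1/(2q_i)\rfloor$, and let $P$ be the probability of a hit among the first $b$ of these guesses. The runs agree until the first hit, so
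$$P\le q_i\,\mathbb E\min\{X^*,b\}\le q_i(\mathbb EX+bP).$$
Hence $P\le2q_i\mathbb EX$. Markov's inequality also gives $\mathbb P(X>b)\le2q_i\mathbb EX$. Therefore $\mathcal M$ is hit with probability at most $4q_i\mathbb EX$.

An $i$-hit increases $t$ by at most $n_i$. Summing over all mazes, the final counter satisfies
$$\mathbb Et\le T\pi_0+4T\sum_{i=1}^\ell q_in_i\pi_i+4q_\ell n_\ell.$$
In case (a), $q_1n_1M_1^2\le CM_1^{7/2}H_1^{-1/2}\le C$. In case (b), $n_i\le M_iH_i$, so $q_in_iM_i^2\le CM_i^6H_i^{-2}\le C$. Thus $\mathbb Et\le C\ell T/\Gamma^2+C$.

If $T\le c\Gamma^2n_\ell/\ell$, then $\mathbb P(t=n_\ell)\le1/4$, since $n_\ell\ge M_1$ is large. The algorithm then succeeds with probability at most $3/8$ on some instance.

**Scaling.** Replace $f$ by $(\epsilon\kappa/\sigma)f(\cdot/\kappa)$, where $\kappa=C_0\ell\epsilon/(\sigma\rho_k)$, and scale the domain and the oracle accordingly. The weak convexity modulus in the first $k$ coordinates becomes $\rho_k$. The tolerance $\sigma$ becomes $\epsilon$, and the distance $W_\ell$ becomes at least $\epsilon/\rho_k$. Choose
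$$\Gamma=\frac{\sigma L}{4\ell\epsilon},\qquad D=\frac{c_0\sigma^2}{\ell^2}\cdot\frac{\rho_k\Delta}{\epsilon^2},$$
with $c_0$ a small absolute constant.

The second moment is now at most $L^2$, and the gap is at most $\Delta$. The requirement $\Gamma\ge CW_\ell$ follows from $\rho_k\Delta\le L^2$. Moreover $H_1\ge200^{-1/\gamma}D^{(1+\gamma)^{-\ell}}$, which is large by the hypothesis on $N_k$. By (6), $c\Gamma^2n_\ell/\ell\ge c^\ell L^2\epsilon^{-2}N_k^\vartheta$. $\square$

**Corollary 12 (optimality).** *Fix $b>0$. Suppose that $\rho_2\Delta\le L^2$ and $\rho_j\ge e^{-b(j-2)}\rho_2$ for $2\le j\le d$, with $\rho_1\ge\rho_2$ arbitrary. For sufficiently large $N_2$ and $d$, and $\delta\le\epsilon/\rho_2$, the complexity of finding a $(\delta,\epsilon)$-stationary point is*
$$\tilde\Theta\big(\rho_2L^2\Delta/\epsilon^4\big).$$

*Proof.* The upper bound is Theorem 5. For the lower bound, take the largest $\ell$ with $2C(4/3)^\ell\le\log N_2$, where $C$ is the constant of Theorem 9. Then $\ell=O(\log\log N_2)$, so
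$$N_{12\ell}\ge e^{-12b\ell}N_2\ge N_2/\operatorname{polylog}N_2\ge\sqrt{N_2}.$$
Thus Theorem 9(b) applies. Its losses are $c^{-\ell}=\operatorname{polylog}N_2$ and $N_{12\ell}^{(3/4)^\ell}=O(1)$. $\square$

## 5 Conclusion

When the weak convexity matrix is known, its largest eigenvalue costs only logarithmic factors. Rank one is the exact threshold for the convex sample complexity. Even geometric decay of the remaining eigenvalues does not improve the exponent $4$.

We have not determined the exponent for rank two, which lies between $9/4$ and $3$. We also do not know whether the rank-one rate is attainable when the direction is unknown. The method is intended as a complexity result: its logarithmic factors are large, and each step solves a constrained proximal problem for $h$.

## Appendix

### Proof of Lemma 2

Put $\Lambda=P/\zeta$ and $\|v\|_\Lambda=\|\Lambda^{1/2}v\|$. Let $\bar x$ be the scaled proximal point, so that $\nabla\psi_{\zeta,P}(x)=\Lambda(x-\bar x)\in\partial\psi(\bar x)$. This identity proves the converse statement.

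For the first statement, take $z\in B(x,\delta)$ and $v\in\partial\psi(z)$ with $\|v\|\le\epsilon$. Applying (1) to $\psi$ at both $\bar x$ and $z$ gives
$$\langle\Lambda(x-\bar x)-v,\ \bar x-z\rangle\ge-\tfrac12\|\bar x-z\|_\Lambda^2.$$
Hence $\|\bar x-z\|_\Lambda\le2\|x-z\|_\Lambda+2\|v\|_{\Lambda^{-1}}$, and so $\|x-\bar x\|_\Lambda\le3\|x-z\|_\Lambda+2\|v\|_{\Lambda^{-1}}$. Multiplying by $\lambda_{\max}(\Lambda)^{1/2}$ gives the claim. $\square$

### Proof of Lemma 10

If $j'\ge j+2$, then on $\mathcal P_{j'}$ the stage-$j$ coordinates satisfy $v\ge H-2W$. Thus only consecutive plates meet. Near $\mathcal P_j$, for $j\ge1$, the definitions give $\beta_{j-1}=a_j$. In particular $\sum_j\beta_j\le1$.

Near $\mathcal P_j\cap\mathcal P_{j+1}$, the factor $\omega$ of stage $j+1$ vanishes. Locally, therefore, only the background, two plate terms, one exit term and one inner maze can be nonzero. This gives the count $4\ell$. Nonnegativity follows from $W\ll H$.

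By induction, the terms of stage $j$ sum to at most $\beta_j(50H(j+1)+28H)$. The background is at most $72MH$. The total is at most $200MH\le H_{i+1}$.

A term created at level $i$ has the form $\Pi\phi$ in the level-$\ell$ maze. Here $\Pi$ is a product of cutoffs, and $\phi$ is a minimum of affine functions with bounded slopes. Let $W=W_{i-1}$ for an exit term with $i\ge2$, and $W=W_i$ otherwise. By (6), $\phi\le CW^2$ on the support of $\Pi$.

The widths grow geometrically with the level. So $\|\nabla\Pi\|\le C/W$, and $\nabla\Pi$ is $C/W^2$-Lipschitz. Locally, the term is therefore a minimum of functions whose gradients are $C$-Lipschitz and bounded by $CW$. The remaining claims follow. $\square$

### Proof of Lemma 11

We use induction on $i$, the case $i=0$ being trivial. For $i\ge1$ the tolerance is at most $1/4$, and all weights are at least $0.9$.

Write the weighted sum of the stage-$j$ terms as $\beta_jZ_j$, adding $\tau$ to $Z_M$. Let $\lambda_0$ be the weight of the background. Apart from $\tau$, the value of $Z_j$ on $\mathcal P_j$ lies between $50H(j+1)-11H$ and $50H(j+1)+28H$. Therefore
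$$Z_j\ge H\ \text{ and }\ \|\nabla_sZ_j\|\le C\ \text{ on }\mathcal P_j,\qquad Z_j-Z_{j-1}\ge H\ \text{ on }\mathcal P_{j-1}\cap\mathcal P_j.\tag{9}$$
Also $\nabla_sZ_j\ge0$ on $\mathcal P_j$.

*Step 1: some $\beta_j$ is at least $0.9$.* If $s$ lies in no plate, then $s\neq0$ and $g_s=-\lambda_0\mathbf 1$, contrary to the hypothesis. Let $j$ be the largest index with $s\in\mathcal P_j$, and put $a=a_j$, $b=b_j$. Then
$$g_s=-\lambda_0\mathbf 1+(Z_{j-1}-bZ_j)\nabla a+(1-a)Z_j\nabla b+a\nabla_sZ_{j-1}+(1-a)b\nabla_sZ_j,\tag{10}$$
where the summands containing $Z_{j-1}$ are absent if $a=0$.

The vectors $\nabla a$ and $\nabla b$ are supported on disjoint sets of coordinates, all strictly between their limits. Since $\chi'\ge\chi(1-\chi)$, we have $\|\nabla a\|_1\ge a(1-a)/W$, and likewise for $b$. The hypothesis and (9) thus give
$$|Z_{j-1}-bZ_j|\,a(1-a)\le CW,\qquad Z_j(1-a)\,b(1-b)\le CW.$$

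If $a\ge0.9$ we are done, since $\beta_{j-1}=a$. Otherwise $Z_j\min\{b,1-b\}\le CW$. When $a>0$, it follows from (9) that
$$Z_{j-1}-bZ_j\ge H/2\ \text{ if } b\le\tfrac12,\qquad Z_{j-1}-bZ_j\le-H/2\ \text{ if } b>\tfrac12.\tag{11}$$
Hence $a\le CW/H$. If $b>1/2$, then also $1-b\le CW/H$, and so $\beta_j\ge0.9$.

Suppose instead that $b\le1/2$. Then $a,b\le CW/H$, so the last two summands in (10) contribute at most $0.1$ to any coordinate. If $j\ge1$, then $a<1$ forces some $u_l>W$, and in this coordinate $\partial_la\le0=\partial_lb$. If $j=0$, then $b<1$ forces some $v_l>W$, and there $\partial_lb\le0$. In both cases a positive coordinate has $g_l\le-0.8$, a contradiction.

*Step 2: $\beta_j\ge0.9$ is impossible for $j<M$.* Use the coordinates of stage $j$ and write $p=p_j$.

Suppose first that $u_1<H/2$. Then $s\notin\mathcal P_{j+1}$, so (10) and (11) apply with $a\le0.1$ and $b\ge0.9$. In coordinate $u_1$, every summand after the first is nonnegative, and the last is at least $2(0.9)^2$. This gives $g_{u_1}>1/4$, a contradiction.

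So $u_1\ge H/2$. Then $\omega(u)=1$, and $\mathcal M_j$ is the only active inner maze. The $s'$-part of $g$ is $\beta_j$ times a vector of the form in the lemma for $\mathcal M_j$. Since $\beta_j\ge1/2$, the induction hypothesis gives $E_j\ge0.9$.

Near the point, the weighted sum of the terms other than the background is
$$A(v)\Omega(u)Z_j+A(u-p)\Omega(v)(1-A(v))Z_{j+1}.$$
If some $u_l<p_l$, all contributions of this expression to $g_{u_l}$ are nonnegative, and the exit term gives $g_{u_l}\ge-1+2(0.9)^3>1/4$. If some $u_l>p_l$, the only positive contribution is $\beta_{j+1}\partial_{u_l}Z_{j+1}\le0.2$, so $g_{u_l}\le-0.7$. Both are excluded, and hence $u=p$.

At $u=p$, dropping nonnegative contributions leaves
$$g_{v_l}\ge-1+2(0.9)^2+\big(Z_j-\Omega(v)Z_{j+1}\big)\,\partial_lA(v).$$
If some $v_l<0$, then either $\partial_lA(v)=0$, or $\Omega(v)=0$ and $\partial_lA(v)\ge0$. If $v\ge0$, then $\Omega(v)=1$, $Z_j<Z_{j+1}$ and $\partial_lA(v)\le0$. In every case the last product is nonnegative for some $l$. Then $g_{v_l}>1/4$, a contradiction.

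Steps 1 and 2 give $E=\beta_M\ge0.9$. $\square$
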